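# A SHORT PROOF OF TRUSS CONVERGENCE UNDER NON-STATIONARY CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The federated method TRUSS attains linear speedup on smooth non-convex objectives with arbitrarily heterogeneous clients and unknown, time-varying participation probabilities. Its original proof takes thirteen lemmas and couples a linearized potential to a tracking energy. We give a self-contained proof with three short lemmas and no potential other than the objective. Weighting the clients according to the *realized* active sets produces a virtual iterate that moves along the uniform average of the stored gradients plus fresh noise, with no remainder. The usual descent argument for SGD then applies. We recover the original theorem with all its constants, under weaker step-size conditions and without independence across clients.

## 1 INTRODUCTION

Federated optimization must cope with clients that hold different data and are available at different rates. TRUSS (Anonymous, 2026) handles both with one memory vector per client. Theorem 1 of that work, which we call the *source paper*, bounds the average squared gradient at the server iterates without any heterogeneity assumption.

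Two features make the theorem difficult. The server update is biased when participation is unequal. In addition, noise stays in the memories for many rounds, so it is correlated with the current model. The source paper, whose proof is the only one we know, shifts each memory by a heterogeneity term and averages with weights computed from the participation probabilities. The shift moves with the server model, and the weights cancel the bias only in expectation. Much of the proof controls the resulting remainders.

We choose variables in which these remainders do not occur. We remove the stored gradient from each memory, and we compute the weights from the participation indicators. Table 1 compares the two arguments.

Table 1: The two proofs. Here $\kappa=\delta_{\max}/\delta\le1/\delta$ and $\Lambda\ge3$.

| | Source paper | This paper |
|---|---|---|
| Lemmas | 13 | 3 |
| Virtual recursion | In expectation, with remainders | Exact on every sample path |
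| Descent applied to | Linearized potential plus tracking energy | $f$ |
| Stored noise | Covariance induction for an auxiliary process | Orthogonality of oracle errors |
| Independence of participation | Across rounds and clients | Across rounds |
| Cap on $\beta h$ | $\delta^2/(200\Lambda)$ | $1/(100\kappa^2)$ |

**Contributions.**

- **An exact recursion.** Identity (5.4) reduces TRUSS to SGD with stale gradients and random step sizes.
- **Elementary error bounds.** One quadratic identity controls the weights, and one telescoping variance controls staleness (Lemmas A.1 and A.3).
- **The full guarantee.** Theorem 1 implies the source paper's theorem term by term (Corollary 1).

## 2 RELATED WORK

**Memory-based methods.** With exact gradients and one local step, the TRUSS update is that of Finito/MISO (Defazio et al., 2014; Mairal, 2015). We borrow from those methods the description of a memory by an anchor point and a stored gradient. Qian et al. (2019) use the spread of the anchors in a non-convex analysis of MISO. Latafat et al. (2019) prove a pathwise descent inequality under general sampling, with the decrease summed over the refreshed indices; our bound (A.4) has the same form. Both works use exact component gradients. AREA (Iakovidou and Kim, 2024) combines a related memory with stochastic local steps on convex problems. FedSUM (You and Pu, 2025) explicitly steps along the average of the latest client gradients and is analyzed conditionally on the participation sequence.

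**Virtual iterates and time-varying mixing.** Descent along an auxiliary sequence is the perturbed-iterate method (Mania et al., 2017; Stich, 2019). Defining that sequence through future mixing matrices goes back at least to Tsitsiklis et al. (1986), and the weights form an absolute probability sequence (Touri and Nedić, 2014). Our recursion (5.3) is the source paper's with indicators in place of probabilities. We also follow the source paper in treating stored noise separately, and our estimate of a single local trajectory is standard (Karimireddy et al., 2020). What is new is the choice of variables leading to (5.4) and the short estimates it permits. The proof invokes no result from these works.

## 3 PROBLEM SETUP

The objective is $f=N^{-1}\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $f_{\inf}=\inf f>-\infty$. Write $\mathcal S^r$ for the clients active in round $r$ and $I_i^r=\mathbf 1_{\{i\in\mathcal S^r\}}$. A bar denotes a uniform client average, as in $\bar m^r=N^{-1}\sum_im_i^r$.

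**Assumption 1** (Participation). The sets $\mathcal S^1,\mathcal S^2,\dots$ are independent, and $0<\delta\le\mathbb P(i\in\mathcal S^r)\le\delta_{\max}\le1$ for all $i,r$.

The source paper also requires independence across clients, which we do not use.

**Assumption 2** (Oracle). A query of client $i$ at $y$ returns $g_i(y)$ with mean $\nabla f_i(y)$ and $\mathbb E\|g_i(y)-\nabla f_i(y)\|^2\le\sigma^2$. The samples used by different queries are independent of one another and of the active sets.

**Assumption 3** (Smoothness). Every $\nabla f_i$ is $\beta$-Lipschitz.

## 4 TRUSS ALGORITHM

Fix $R$ rounds, $K$ local steps and step sizes $\eta_\ell,\eta_g>0$, and let $h=K\eta_g\eta_\ell$. The initial model $x^0$ and memories $m_i^0$ satisfy $\bar m^0=x^0$. They may be random, but are independent of the samples and active sets.

In round $r+1$, each client $i\in\mathcal S^{r+1}$ starts at $y_i^0=x^r$ and computes

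$$y_i^{k+1}=y_i^k-\eta_\ell\Big(g_i(y_i^k)+\frac{m_i^r-x^r}{h}\Big)\quad(0\le k<K),\qquad m_i^{r+1}=m_i^r+\eta_g(y_i^K-x^r).\tag{4.1}$$

We suppress the round index on $y$. The other memories do not change, and the server sets $x^{r+1}=x^r+\frac{\eta_g}N\sum_{i\in\mathcal S^{r+1}}(y_i^K-x^r)$.

**Equivalent updates.** The model and the mean memory receive the same increments. This fact and the sum of the steps in (4.1) give

$$x^r=\bar m^r,\qquad m_i^{r+1}=x^r-\frac hK\sum_{k<K}g_i(y_i^k)\quad(i\in\mathcal S^{r+1}).\tag{4.2}$$

## 5 REDUCTION TO STOCHASTIC GRADIENT DESCENT

We first split each memory into three parts. We then average two of them so that unequal participation cancels exactly.

### 5.1 ANCHORS, STORED GRADIENTS, AND STORED NOISE

For $i\in\mathcal S^{r+1}$, define the anchor, stored gradient and stored noise by

$$\phi_i^{r+1}=x^r,\qquad v_i^{r+1}=\frac1K\sum_{k<K}\nabla f_i(y_i^k),\qquad n_i^{r+1}=\frac1K\sum_{k<K}\big(g_i(y_i^k)-\nabla f_i(y_i^k)\big).\tag{5.1}$$

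An inactive client keeps all three. Initially, set $\phi_i^0=x^0$, $v_i^0=\nabla f_i(x^0)$ and $n_i^0=(x^0-m_i^0)/h-\nabla f_i(x^0)$, so that initialization error counts as stored noise. By (4.2), for every $r\ge0$,

$$m_i^r=\phi_i^r-h(v_i^r+n_i^r),\qquad x^r=\bar\phi^r-h(\bar v^r+\bar n^r).\tag{5.2}$$

### 5.2 BACKWARD WEIGHTS FROM REALIZED PARTICIPATION

Set $w_i^R=1$ and, for $r=R,\dots,1$,

$$\gamma_r=\frac1N\sum_{i\in\mathcal S^r}w_i^r,\qquad w_i^{r-1}=(1-I_i^r)w_i^r+\gamma_r.\tag{5.3}$$

Each step collects the weight of the active clients and shares it equally among all clients. Hence $w_i^r\ge0$, $\bar w^r=1$ and $0\le\gamma_r\le1$. Define

$$a_i^r=\phi_i^r-hn_i^r,\qquad z^r=\frac1N\sum_iw_i^ra_i^r.$$

By (5.2), an active client has $a_i^{r+1}=\bar a^r-h\bar v^r-hn_i^{r+1}$. An inactive client has $a_i^{r+1}=a_i^r$. Therefore

$$z^{r+1}=\frac1N\sum_i(1-I_i^{r+1})w_i^{r+1}a_i^r+\gamma_{r+1}\bar a^r-h\gamma_{r+1}\bar v^r-\frac hN\sum_{i\in\mathcal S^{r+1}}w_i^{r+1}n_i^{r+1}.$$

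The first two terms add up to $z^r$ by (5.3), so

$$\boxed{\,z^{r+1}=z^r-h\gamma_{r+1}\bar v^r-\frac hN\sum_{i\in\mathcal S^{r+1}}w_i^{r+1}n_i^{r+1}.\,}\tag{5.4}$$

### 5.3 DESCENT OF THE VIRTUAL ITERATE

The direction $\bar v^r$ in (5.4) gives every client the same weight, so heterogeneity never enters. The last term involves only the oracle errors of round $r+1$. Its weights depend on future participation, but the samples are independent of all participation, so it has mean zero.

We can thus apply the descent lemma directly to $f(z^r)$. What remains is to bound the gap $z^r-x^r$ and the gradient errors

$$e_i^r=v_i^r-\nabla f_i(x^r).$$

Both are controlled through the distances $\|\phi_i^r-x^r\|$.

## 6 CONVERGENCE GUARANTEE

We use the source paper's measures of stationarity and initial error:

$$\overline G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2,\qquad F_0=\mathbb E f(x^0)-f_{\inf},\qquad\mathcal E_0=\frac1N\sum_i\mathbb E\|t_i^0\|^2,$$

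where $t_i^0=(x^0-m_i^0)/h-\nabla f_i(x^0)+\nabla f(x^0)$. Abbreviate

$$\kappa=\delta_{\max}/\delta,\qquad\rho=\beta h,\qquad\lambda=\beta K\eta_\ell=\rho/\eta_g.$$

**Theorem 1** (Stationarity of TRUSS). *Let Assumptions 1–3 hold, and suppose $\rho\le1/(100\kappa^2)$ and $\lambda\le1/(20\kappa)$. For all $R\ge1$,*

$$\overline G_R\le\frac{3F_0}{\delta hR}+\big(12\kappa\rho+48\kappa^2\lambda^2\big)\frac{\mathcal E_0}{\delta R}+4\kappa\rho\,\frac{\sigma^2}{NK}+48\kappa^2\lambda^2\,\frac{\sigma^2}K.\tag{6.1}$$

**Corollary 1** (Theorem 1 of the source paper). *Put $\theta=\kappa-1$ and $\Lambda=3+6\sqrt\theta+3\sqrt{\theta/\delta_{\max}}$. Let Assumptions 1–3 hold, and suppose $\eta_g\ge\delta$ and $h\le\delta^2/(200\beta\Lambda)$. For all $R\ge1$,*

$$\overline G_R\le\frac{3F_0}{\delta hR}+\frac{2\beta h}{\delta R}\Big(\theta+\frac{16\Lambda}\delta\Big)\mathcal E_0+\frac{4\beta h\Lambda\delta_{\max}\sigma^2}{N\delta K}\Big(1+\frac{45\beta h\delta_{\max}N}{\Lambda\delta\eta_g^2}\Big).\tag{6.2}$$

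Both statements are proved in Appendix A.

**Remark** (Linear speedup with larger steps). Take $\eta_g=\sqrt N$ and $\rho=\min\{\sqrt{NK/(\delta_{\max}R)},\,1/(100\kappa^2)\}$. Theorem 1 applies and $48\kappa^2\lambda^2\le\rho/N$, so

$$\overline G_R\le(3\beta F_0+5\sigma^2)\sqrt{\frac{\kappa}{\delta NKR}}+\frac{300\kappa^2\beta F_0+\mathcal E_0}{\delta R}.$$

Under uniform participation, the coefficient of $\beta F_0/R$ has order $\delta^{-1}$, against $\delta^{-3}$ in the source paper's rate. In exchange, the larger step puts a factor $\delta^{-1}$ on $\mathcal E_0/R$.

## 7 CONCLUSION

Along the realized participation sequence, a weighted average of the anchors and stored noise follows an exact stochastic gradient recursion. The TRUSS guarantee follows from this recursion and three elementary estimates. The proof also covers clients whose availability is correlated within a round. It still relies on independence between rounds.

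## A CONVERGENCE ANALYSIS

We bound the weights, the stored noise and the staleness in turn, and then sum the descent inequality. The hypotheses of Theorem 1 are in force until its proof is complete.

### A.1 SETUP

**Conditioning.** Let $\mathcal F_r$ be generated by the initialization and by the active sets and samples of rounds $1,\dots,r$. Let $\mathcal G_r$ be generated by $\mathcal F_r$ and *all* the active sets. We use two facts.

- **(P)** The variables $w^r$ and $\gamma_{r+1}$ are functions of $(\mathcal S^{r+1},\dots,\mathcal S^R)$, which is independent of $\mathcal F_r$.
- **(O)** Given $\mathcal G_r$, the schedule of later queries is fixed and their errors are martingale differences. The noise averages (5.1) created after round $r$ are therefore conditionally centered and pairwise orthogonal, each with second moment at most $\sigma^2/K$.

**Initial error.** We may assume $F_0,\mathcal E_0<\infty$. Smoothness gives $f_{\inf}\le f(x-\nabla f(x)/\beta)\le f(x)-\|\nabla f(x)\|^2/(2\beta)$, so $\mathbb E\|\nabla f(x^0)\|^2\le2\beta F_0$. Since $n_i^0=t_i^0-\nabla f(x^0)$ and $\bar t^0=0$,

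$$H:=\frac1N\sum_i\mathbb E\|n_i^0\|^2\le\mathcal E_0+2\beta F_0.\tag{A.1}$$

Induction over local steps and rounds shows that $y_i^k-x^0$, $x^r-x^0$, $v_i^r-v_i^0$ and $n_i^r$ are square integrable. All expectations below are thus finite.

**Two averages.** For an array $X=(X_i^r)$, define the $L^2$ seminorms

$$\|X\|_{\rm all}^2=\frac1{NR}\sum_{r=0}^{R-1}\mathbb E\sum_{i=1}^N\|X_i^r\|^2,\qquad\|X\|_{\rm act}^2=\frac1{\delta NR}\sum_{r=0}^{R-1}\mathbb E\sum_{i\in\mathcal S^{r+1}}\|X_i^r\|^2.$$

A sequence without a client index is treated as constant in $i$. If every $X_i^r$ is $\mathcal F_r$-measurable, (P) gives

$$\|X\|_{\rm all}^2\le\|X\|_{\rm act}^2\le\kappa\|X\|_{\rm all}^2.\tag{A.2}$$

Our estimates are expressed through

$$V=\|\bar v\|_{\rm all}^2,\qquad\nu=\frac{\sigma^2}{NK}+\frac H{\delta R},\qquad\omega=\frac{\sigma^2}K+\frac H{\delta R}\ge\nu.$$

### A.2 WEIGHTS AND STORED NOISE

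Write $W_r=N^{-1}\sum_i(w_i^r)^2$ and $Q_r=N^{-1}\sum_{i\in\mathcal S^r}(w_i^r)^2$.

**Lemma A.1** (Moments of the weights). *For $0\le r<R$,*

$$\delta\le\mathbb E\gamma_{r+1}\le\delta_{\max},\qquad\mathbb EW_r\le2\kappa,\qquad\mathbb E[\gamma_{r+1}W_r]\le3\kappa\delta_{\max}.$$

*Moreover, $\sum_{r=1}^R\mathbb EQ_r\le2\delta_{\max}R$.*

*Proof.* For $1\le r\le R$, the vector $w^r$ has average one and is independent of $\mathcal S^r$. Hence $\delta\le\mathbb E[\gamma_r\mid w^r]\le\delta_{\max}$ and $\mathbb EQ_r\ge\delta\,\mathbb EW_r$. Squaring (5.3) and averaging over clients gives

$$W_{r-1}=W_r-Q_r+\gamma_r(2-\gamma_r).\tag{A.3}$$

Thus $\mathbb EW_{r-1}\le(1-\delta)\mathbb EW_r+2\delta_{\max}$, and backward induction from $W_R=1$ gives $\mathbb EW_r\le2\kappa$ for all $r$. Next, (A.3) gives $W_{r-1}\le W_r+1$, so $\mathbb E[\gamma_rW_{r-1}]\le\delta_{\max}(2\kappa+1)\le3\kappa\delta_{\max}$. Finally, $W_0\ge(\bar w^0)^2=1=W_R$, so summing (A.3) yields $\sum_rQ_r\le2\sum_r\gamma_r$. □

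**Lemma A.2** (Stored noise). *Let $\nu_r=\sigma^2/(NK)+(1-\delta)^rH$, so that $R^{-1}\sum_{r<R}\nu_r\le\nu$. For every fixed $\alpha\in\mathbb R^N$,*

$$\mathbb E\Big\|\frac1N\sum_i\alpha_in_i^r\Big\|^2\le\frac{\|\alpha\|^2}N\,\nu_r.$$

*Also, $\|\bar n\|_{\rm all}^2\le\nu$ and $\|n\|_{\rm all}^2\le\omega$.*

*Proof.* Condition on $\mathcal G_0$, and let $J$ be the set of clients absent from all of rounds $1,\dots,r$. For $i\in J$, the vector $n_i^r=n_i^0$ is fixed. The other $n_i^r$ satisfy (O). Using Cauchy–Schwarz on $J$,

$$\mathbb E\Big[\Big\|\sum_i\alpha_in_i^r\Big\|^2\,\Big|\,\mathcal G_0\Big]\le\|\alpha\|^2\Big(\frac{\sigma^2}K+\sum_{i\in J}\|n_i^0\|^2\Big).$$

The last sum has expectation at most $N(1-\delta)^rH$, which proves the first claim. Taking $\alpha=\mathbf 1$ gives the second. The same split gives $N^{-1}\sum_i\mathbb E\|n_i^r\|^2\le\sigma^2/K+(1-\delta)^rH$, and averaging over $r$ proves the third. □

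### A.3 STALENESS AND LOCAL DRIFT

**Lemma A.3** (Anchor and gradient errors). *With $D=\|\phi-x\|_{\rm act}/h$,*

$$D^2\le8\kappa(V+\nu),\qquad\|e\|_{\rm act}^2\le4(\rho^2+\lambda^2)D^2+16\kappa\lambda^2\omega.$$

*Proof. Telescope the variance of the anchors.* Let $P_r=\sum_i\|\phi_i^r-\bar\phi^r\|^2$. The mean minimizes the sum of squared distances, so

$$P_{r+1}\le\sum_i\|\phi_i^{r+1}-\bar\phi^r\|^2=P_r+\sum_{i\in\mathcal S^{r+1}}\Big(\|x^r-\bar\phi^r\|^2-\|\phi_i^r-\bar\phi^r\|^2\Big).\tag{A.4}$$

Since $P_0=0\le P_R$, summing gives $\|\phi-\bar\phi\|_{\rm act}\le\|x-\bar\phi\|_{\rm act}$. The triangle inequality and (5.2) then give $D\le2\|\bar v+\bar n\|_{\rm act}$. The first claim follows from (A.2) and Lemma A.2.

*Bound one local trajectory.* Let $u_i^r=v_i^r-\nabla f_i(\phi_i^r)$ be the stored drift. By (5.2), the noiseless direction of the first local step is

$$c_i^r:=\nabla f_i(x^r)+\frac{m_i^r-x^r}h=\frac{\phi_i^r-x^r}h-e_i^r-n_i^r.$$

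Fix $i\in\mathcal S^{r+1}$ and put $Z=\max_{k<K}\mathbb E[\|y_i^k-x^r\|^2\mid\mathcal G_r]^{1/2}$. The direction of step $k$ in (4.1) is the sum of $c_i^r$, the difference $\nabla f_i(y_i^k)-\nabla f_i(x^r)$, and an oracle error. The oracle errors are orthogonal, so Minkowski's inequality gives

$$Z\le K\eta_\ell\big(\|c_i^r\|+\beta Z+\sigma/\sqrt K\big).$$

Since $u_i^{r+1}$ is the average of those gradient differences,

$$\mathbb E[\|u_i^{r+1}\|^2\mid\mathcal G_r]^{1/2}\le\beta Z\le\frac\lambda{1-\lambda}\Big(\|c_i^r\|+\frac\sigma{\sqrt K}\Big).\tag{A.5}$$

*Sum over active rounds.* The drift $u_i$ starts at zero and changes only when client $i$ is active. Hence $\sum_{r<R}I_i^{r+1}\|u_i^r\|^2\le\sum_{r<R}I_i^{r+1}\|u_i^{r+1}\|^2$. Combining this with (A.5), (A.2) and Lemma A.2,

$$\|u\|_{\rm act}\le\frac\lambda{1-\lambda}\big(\|c\|_{\rm act}+\sqrt{\kappa\omega}\big)\le\frac\lambda{1-\lambda}\big(D+\|e\|_{\rm act}+2\sqrt{\kappa\omega}\big).$$

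Smoothness gives $\|e\|_{\rm act}\le\rho D+\|u\|_{\rm act}$. Therefore

$$(1-2\lambda)\|e\|_{\rm act}\le\rho D+\lambda D+2\lambda\sqrt{\kappa\omega}.$$

Squaring and using $(1-2\lambda)^2\ge3/4$ proves the second claim. □

### A.4 STATIONARITY

*Proof of Theorem 1. Apply the descent lemma.* The iterate $z^r$, the direction $\bar v^r$ and all weights are $\mathcal G_r$-measurable. By (5.4), (O) and $\gamma_{r+1}^2\le\gamma_{r+1}$,

$$\mathbb E[f(z^{r+1})\mid\mathcal G_r]\le f(z^r)-h\gamma_{r+1}\langle\nabla f(z^r),\bar v^r\rangle+\frac{\beta h^2}2\Big(\gamma_{r+1}\|\bar v^r\|^2+Q_{r+1}\frac{\sigma^2}{NK}\Big).$$

Since $\bar e^r=\bar v^r-\nabla f(x^r)$, polarization and Young's inequality give

$$\begin{aligned}2\langle\nabla f(z^r),\bar v^r\rangle&=\|\nabla f(x^r)\|^2+\|\bar v^r\|^2-\|\bar e^r\|^2+2\langle\nabla f(z^r)-\nabla f(x^r),\bar v^r\rangle\\&\ge\|\nabla f(x^r)\|^2+\tfrac12\|\bar v^r\|^2-\|\bar e^r\|^2-2\beta^2\|z^r-x^r\|^2.\end{aligned}$$

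Substitute, take expectations, sum over $r<R$, and divide by $\delta hR/2$. By (P), $\gamma_{r+1}$ is independent of $(x^r,\bar v^r,\bar e^r)$. Lemma A.1 and $\|\bar e\|_{\rm all}\le\|e\|_{\rm act}$ therefore yield

$$\overline G_R+\Big(\frac12-\rho\Big)V\le\frac{2(\mathbb Ef(z^0)-f_{\inf})}{\delta hR}+2\kappa\rho\frac{\sigma^2}{NK}+\kappa\|e\|_{\rm act}^2+\Gamma,\tag{A.6}$$

where $\Gamma=\frac{2\beta^2}{\delta R}\sum_{r<R}\mathbb E[\gamma_{r+1}\|z^r-x^r\|^2]$.

*Absorb the two error terms.* Because $\bar w^r=1$,

$$z^r-x^r=\frac1N\sum_iw_i^r(\phi_i^r-x^r)-\frac hN\sum_iw_i^rn_i^r.\tag{A.7}$$

Condition on $\mathcal S^{r+1},\dots,\mathcal S^R$. By (P), this fixes $w^r$ and $\gamma_{r+1}$ and leaves the law of $(x^r,\phi^r,n^r)$ unchanged. Apply Cauchy–Schwarz to the first sum and Lemma A.2 to the second:

$$\mathbb E[\gamma_{r+1}\|z^r-x^r\|^2]\le2\,\mathbb E[\gamma_{r+1}W_r]\Big(\frac1N\sum_i\mathbb E\|\phi_i^r-x^r\|^2+h^2\nu_r\Big).$$

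Lemma A.1 and (A.2) give $\Gamma\le12\kappa^2\rho^2(D^2+\nu)$. By Lemma A.3 and $\kappa\ge1$,

$$\begin{aligned}\kappa\|e\|_{\rm act}^2+\Gamma&\le(140\kappa^3\rho^2+32\kappa^2\lambda^2)(V+\nu)+16\kappa^2\lambda^2\omega\\&\le\frac V{10}+2\kappa\rho\,\nu+48\kappa^2\lambda^2\omega.\end{aligned}\tag{A.8}$$

The last line uses $140\kappa^3\rho^2\le2\kappa\rho\le0.02$, $32\kappa^2\lambda^2\le0.08$ and $\nu\le\omega$.

*Bound the starting value.* At $r=0$ the first sum in (A.7) vanishes. Cauchy–Schwarz, (P) and Lemma A.1 give $\mathbb E\|z^0-x^0\|^2\le2\kappa h^2H$. By smoothness and Young's inequality,

$$\mathbb Ef(z^0)-f_{\inf}\le F_0+\frac{\mathbb E\|\nabla f(x^0)\|^2}{8\beta}+\frac{5\beta}2\mathbb E\|z^0-x^0\|^2\le\frac54F_0+5\kappa\rho hH.\tag{A.9}$$

*Collect the terms.* Insert (A.8) and (A.9) into (A.6). The terms in $V$ can be dropped because $1/2-\rho\ge1/10$. This leaves

$$\overline G_R\le\frac{5F_0}{2\delta hR}+(12\kappa\rho+48\kappa^2\lambda^2)\frac H{\delta R}+4\kappa\rho\frac{\sigma^2}{NK}+48\kappa^2\lambda^2\frac{\sigma^2}K.$$

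The coefficient in parentheses is at most one, and (A.1) gives $H\le\mathcal E_0+F_0/(2h)$ because $\rho\le1/4$. This proves (6.1). □

*Proof of Corollary 1.* We have $\kappa\le1/\delta$, $\Lambda\ge3$ and $\Lambda^2\ge9+36\theta\ge\kappa$. The hypotheses give

$$\rho\le\frac{\delta^2}{600}\le\frac1{600\kappa^2},\qquad\lambda\le\frac\rho\delta\le\frac1{600\kappa},\qquad\lambda^2\le\frac{\rho^2}{\delta^2}\le\frac\rho{200\Lambda}.$$

Thus Theorem 1 applies, and its $F_0$ term is that of (6.2). For the $\mathcal E_0$ term, $\kappa^2\le\Lambda^2/\delta$ gives

$$12\kappa\rho+48\kappa^2\lambda^2\le\frac{4\Lambda\rho}\delta+\frac{\Lambda\rho}\delta\le2\rho\Big(\theta+\frac{16\Lambda}\delta\Big).$$

The last term of (6.2) equals $4\Lambda\kappa\rho\,\sigma^2/(NK)+180\kappa^2\lambda^2\sigma^2/K$, which is at least the sum of the two noise terms in (6.1). □
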